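# Last-Round Gradient Descent Learns Deep Contractive Graph Neural Networks from Node Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside the kernel regime, convergence guarantees for graph neural networks (GNNs) mainly concern one round of message passing or linear activations. We study ReLU GNNs with any number $L$ of rounds. The rounds share their weights, each round reads the node features, and each is a contraction with factor $\gamma<1$. A training example reveals the final embedding of one random node. We analyze projected stochastic gradient descent on the matching loss, differentiated through the last round only, on a network of the same size as the unknown one.

For every distribution of graphs and features with bounded fourth moments, this method reaches squared error $\epsilon+O(\gamma^{2L})$ in polynomially many steps. The number of steps does not depend on $L$ or on the size of the graph. For Gaussian features, a non-degenerate unknown network and at least logarithmically many rounds, it recovers the weights from noise-free labels in $O(\log(1/\epsilon))$ steps. Assuming local pseudorandom generators, the term $\gamma^{2L}$ is optimal up to polynomial factors among efficient algorithms. Under the same assumption, learning becomes hard if the weights are not shared, if only one output coordinate is revealed, or if the label is the sum over all nodes.

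## 1 Introduction

A graph neural network computes node embeddings by repeating one local update many times. The repetition lets information travel across the graph, and it also makes training difficult to analyze. The output at a node depends on embeddings of other nodes that are not observed, and those depend on the weights being learned.

Awasthi et al. [2021] studied gradient descent when the labels come from an unknown GNN with Gaussian features. They treated one-round ReLU networks and multi-round linear networks with shared weights. Their main open problem was to analyze multi-round ReLU networks. They also asked about other feature distributions and about the agnostic setting. Some restriction is needed here, because a few rounds can simulate feed-forward networks that are hard to learn [Daniely and Vardi, 2021, Chen et al., 2022].

We address all three questions for networks whose update is a contraction, as in the original GNN of Scarselli et al. [2009]. Any contraction factor $\gamma<1$ is allowed. Our results are as follows.

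1. From labels at single random nodes, a gradient method learns such a network to squared error $\epsilon+O(\gamma^{2L})$. The distribution of graphs and features is arbitrary apart from fourth moments, and the labels may be noisy or misspecified (Theorem 1).
2. For Gaussian features, a non-degenerate network and $L$ above a logarithmic threshold, the term $\gamma^{2L}$ disappears. With noise-free labels the weights converge at a linear rate (Theorem 2).
3. Under a cryptographic assumption, no efficient algorithm improves on $\gamma^{2L}$ by more than a polynomial factor (Theorem 3). For these networks, adding rounds makes learning easier.

The upper bounds come from weight sharing. The hidden units that feed a node are the neighbors' outputs one round earlier. Averaged over the graph, their error is therefore essentially no larger than the error of the output.

Our setting differs from that of Awasthi et al. [2021] in three ways. The update is contractive and reads the features in every round. The labels are attached to nodes, or to random partial sums of nodes; Theorem 3 shows that their full sum readout is intractable even in our class. Finally, we differentiate the matching loss through the last round only. We prove no convergence result for full backpropagation.

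Section 2 defines the model. Sections 3, 4 and 5 present the three theorems along with the closest earlier work, and Section 6 lists open problems. Further related work is in Appendix A.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A graph on $n$ nodes is given by an aggregation matrix $A\in\mathbb R^{n\times n}$ whose absolute row sums and absolute column sums are at most $1$. The main example is the adjacency matrix divided by the maximum degree. Directions, weights and self-loops are allowed.

Node $i$ has a feature vector $x_i\in\mathbb R^r$, and $X$ denotes all the features. The embeddings $x_i^{(\ell)}\in\mathbb R^h$ start at $x_i^{(0)}=0$ and evolve by

$$a_i^{(\ell)}=\sum_j A_{ij}\,x_j^{(\ell-1)},\qquad z_i^{(\ell)}=Wa_i^{(\ell)}+Ux_i+b,\qquad x_i^{(\ell)}=\sigma\big(z_i^{(\ell)}\big).\tag{1}$$

Put $\Theta=[W,U,b]$ and $\phi_i^{(\ell)}=(a_i^{(\ell)},x_i,1)$, so that $z_i^{(\ell)}=\Theta\phi_i^{(\ell)}$. For $\gamma\in(0,1)$ and $B>0$, the parameters range over the convex set

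$$\mathcal K=\{\Theta:\ \|W\|_{\rm op}\le\gamma,\ \|[U,b]\|\le B\}.$$

The projection $\Pi_{\mathcal K}$ clips the singular values of $W$ and rescales $[U,b]$. We allow $L=\infty$, which refers to the unique fixed point of (1).

**Definition 1.** An activation $\sigma:\mathbb R^h\to\mathbb R^h$ is *firmly nonexpansive* if, for all $z,z'$,

$$\langle\sigma(z)-\sigma(z'),z-z'\rangle\ge|\sigma(z)-\sigma(z')|^2.\tag{2}$$

We assume (2) throughout. It implies that $\sigma$ is $1$-Lipschitz. It holds for ReLU, leaky ReLU, tanh and softmax.

An *example* is a tuple $(A,X,v,y)$. The pair $(A,X)$ has an arbitrary distribution, possibly over graphs of different sizes. Given $(A,X)$, the node $v$ is uniformly random. The label is $y\in\mathbb R^h$.

For a family $F=(F_i)$ of vectors determined by $(A,X)$, let $\|F\|_q=(\mathbb E|F_v|^q)^{1/q}$ and $(AF)_i=\sum_jA_{ij}F_j$. Weight matrices act on a family node by node. We assume that

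$$R=\big(\mathbb E|(x_v,1)|^4\big)^{1/4}\qquad\text{and}\qquad Y=\big(\mathbb E|y|^4\big)^{1/4}$$

are finite, and we set

$$M=\frac{BR+|\sigma(0)|}{1-\gamma},\qquad \Phi=M+R,\qquad \Lambda=(M+Y)\Phi,\qquad D=\sqrt{B^2+h}.$$

Every $\Theta\in\mathcal K$ has $\|\Theta\|\le D$.

## 3 Multi-round GNNs under arbitrary distributions

Fix an unknown network $\Theta^*\in\mathcal K$ and mark its embeddings with a star. We measure the error of a network $\Theta$, and the misspecification of the labels, by

$$\mathcal E(\Theta)=\mathbb E\big|x_v^{(L)}-x_v^{*(L)}\big|^2,\qquad \beta^2=\mathbb E\big|\mathbb E[y\mid A,X,v]-x_v^{*(L)}\big|^2 .$$

Thus $\beta=0$ when the labels are outputs of $\Theta^*$ plus mean-zero noise.

At each step we draw a fresh example, run the current network $\Theta_t$ on it, and update

$$\Theta_{t+1}=\Pi_{\mathcal K}\big(\Theta_t-\eta\, g_t\big),\qquad g_t=\big(x_v^{(L)}-y\big)\,\phi_v^{(L)\top}.\tag{3}$$

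Each activation listed above is the gradient of a convex function $\psi$. The matrix $g_t$ is then the gradient of the matching loss $\psi(z_v^{(L)})-\langle y,z_v^{(L)}\rangle$ [Auer et al., 1995], with the input to the last round held fixed. For softmax this loss is the cross-entropy.

**Theorem 1.** *Let $1\le L\le\infty$, $\Theta^*\in\mathcal K$, $\Theta_0=0$ and $\eta=D/(\Lambda\sqrt T)$. Let $\hat\Theta$ be uniformly random among $\Theta_0,\dots,\Theta_{T-1}$. Then*

$$\mathbb E\,\mathcal E(\hat\Theta)\le\frac{2D\Lambda}{(1-\gamma)\sqrt T}+4M^2\gamma^{2L}+\frac{4D\Phi\beta}{1-\gamma}.\tag{4}$$

*If also $|\sigma(z)-\sigma(z')|\ge\alpha|z-z'|$ for some $\alpha>0$ and all $z,z'$, as for leaky ReLU, then*

$$\mathbb E\,\mathcal E(\hat\Theta)\le\frac{2D\Lambda}{(1-\gamma)\sqrt T}+5\Big(M\gamma^L+\frac{\beta}{\alpha(1-\gamma)}\Big)^2.\tag{5}$$

The bounds do not involve the number of nodes, and they improve as $L$ grows. Features may be correlated with one another and with the graph. The pair $(A,X)$ may also be fixed, which is semi-supervised learning on one graph.

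For the agnostic setting, let $\Theta^*$ minimize $\mathbb E|x_v^{(L)}-y|^2$ over $\mathcal K$, with value $\mathrm{OPT}$. Then $\beta^2\le\mathrm{OPT}$, and the squared loss of any $\Theta$ is at most $2\,\mathrm{OPT}+2\mathcal E(\Theta)$. Apart from the terms in $T$ and $\gamma^{2L}$, the loss is therefore $O(\mathrm{OPT}+\sqrt{\mathrm{OPT}})$ for ReLU. For leaky ReLU it is $O(\mathrm{OPT})$, with a factor depending only on $\alpha$ and $\gamma$.

For $L=1$, update (3) is the GLMtron of Kakade et al. [2011]. Xu et al. [2022] analyze it for the last layer of a network whose earlier layers are given. Oymak [2019] and Foster et al. [2020] learn nonlinear recurrences whose states are observed. In those works the true input of the trained layer is available. Here it is hidden, and the algorithm substitutes its own current estimate.

Differentiating only the last round is known as Jacobian-free backpropagation. Fung et al. [2022] show that it gives a descent direction under a conditioning assumption. Dandapanthula and Ramdas [2025] analyze its convergence for linear and single-index equilibrium models.

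Two other kinds of labels reduce to ours.

**Corollary 1.**

*(a) Let $A$ be fixed and vertex-transitive, and let the features be i.i.d. Theorem 1, and Theorem 2 below, remain true if every example has $v=1$ and $y=x_1^{*(L)}$.*

*(b) Let the graphs have at most $n$ nodes. Suppose the label is $\sum_{i\in S}x_i^{*(L)}$, where the observed set $S$ contains each node independently with probability $\theta\in(0,1)$. These examples can be converted into examples for Theorem 1 with $\beta=0$ and $Y\le nM/(\theta(1-\theta))$.*

In part (a), no node other than node $1$ is ever labeled. On a long directed cycle, this is a ReLU recurrent network learned from its final state alone.

We now prove Theorem 1. The proofs of Lemma 1 and Corollary 1 are in Appendix B.

### 3.1 Bounding the embeddings

For $\Theta\in\mathcal K$ write

$$\Delta=\Theta-\Theta^*,\qquad \delta^{(\ell)}=x^{(\ell)}-x^{*(\ell)},\qquad \zeta^{(\ell)}=z^{(\ell)}-z^{*(\ell)}.$$

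Subtracting the two copies of (1) gives

$$\zeta^{(\ell)}=\Delta\phi^{(\ell)}+W^*A\delta^{(\ell-1)}=\Delta\phi^{*(\ell)}+WA\delta^{(\ell-1)}.\tag{6}$$

**Lemma 1.** *The following hold for all $\Theta,\Theta^*\in\mathcal K$ and all $\ell$.*

*(a) $\|AF\|_q\le\|F\|_q$ for every family $F$ and every $q\ge1$.*

*(b) $\|x^{(\ell+1)}-x^{(\ell)}\|_4\le(1-\gamma)M\gamma^\ell$. Hence $\|x^{(\ell)}\|_4\le M$, $\ \|x^{(\ell)}-x^{(\infty)}\|_4\le M\gamma^\ell$ and $\|\phi^{(\ell)}\|_4\le\Phi$.*

*(c) $\|\delta^{(\ell)}\|_4\le\|\zeta^{(\ell)}\|_4\le\Phi\|\Delta\|/(1-\gamma)$.*

### 3.2 Establishing progress towards the unknown network

Let $g(\Theta)$ be the expectation of $g_t$ given $\Theta_t=\Theta$. The next lemma is the basis of both upper bounds.

**Lemma 2.** *For every $\Theta\in\mathcal K$,*

$$\langle g(\Theta),\Delta\rangle\ge\|\delta^{(L)}\|_2^2-\gamma\|\delta^{(L)}\|_2\|\delta^{(L-1)}\|_2-\beta\|\Delta\phi^{(L)}\|_2 .$$

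*Proof.* The left side equals $\mathbb E\langle x_v^{(L)}-y,\Delta\phi_v^{(L)}\rangle$. By conditioning on $(A,X,v)$ and Cauchy–Schwarz, replacing $y$ with $x_v^{*(L)}$ changes it by at most $\beta\|\Delta\phi^{(L)}\|_2$. By the first identity in (6),

$$\mathbb E\langle\delta_v^{(L)},\Delta\phi_v^{(L)}\rangle=\mathbb E\langle\delta_v^{(L)},\zeta_v^{(L)}\rangle-\mathbb E\langle\delta_v^{(L)},W^*(A\delta^{(L-1)})_v\rangle .$$

The first term is at least $\|\delta^{(L)}\|_2^2$ by (2). The second is at most $\gamma\|\delta^{(L)}\|_2\|\delta^{(L-1)}\|_2$ in absolute value by Lemma 1(a). ∎

### 3.3 Putting everything together

*Proof of Theorem 1.* Let $e=\|\delta^{(L)}\|_2$, so that $e^2=\mathcal E(\Theta)$, and let $\omega=(1-\gamma)M\gamma^L$. Lemma 1(b), applied to both networks, gives

$$\gamma\|\delta^{(L-1)}\|_2\le\gamma e+2\omega .$$

By Lemma 2,

$$\langle g(\Theta),\Delta\rangle\ge(1-\gamma)e^2-2\omega e-\beta\|\Delta\phi^{(L)}\|_2.\tag{7}$$

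We have $\|\Delta\phi^{(L)}\|_2\le2D\Phi$ and $2\omega e\le\frac{1-\gamma}2e^2+\frac{2\omega^2}{1-\gamma}$. Therefore

$$\mathcal E(\Theta)\le\frac{2\langle g(\Theta),\Delta\rangle}{1-\gamma}+4M^2\gamma^{2L}+\frac{4D\Phi\beta}{1-\gamma}.\tag{8}$$

Put $\Delta_t=\Theta_t-\Theta^*$. Projection does not increase the distance to $\Theta^*$, so

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\langle g_t,\Delta_t\rangle+\eta^2\|g_t\|^2.\tag{9}$$

Cauchy–Schwarz and Lemma 1(b) give $\mathbb E\|g_t\|^2\le\Lambda^2$. Taking expectations in (9) and summing,

$$\frac1T\sum_{t<T}\mathbb E\langle g(\Theta_t),\Delta_t\rangle\le\frac{D^2}{2\eta T}+\frac{\eta\Lambda^2}2=\frac{D\Lambda}{\sqrt T}.\tag{10}$$

Together with (8) this proves (4).

For (5), note that $\alpha\le1$. By (6),

$$\|\Delta\phi^{(L)}\|_2\le e/\alpha+\gamma e+2\omega\le2e/\alpha+2\omega .$$

Let $\omega'=\omega+\beta/\alpha$. Since $2\beta\omega\le\omega'^2/2$, inequality (7) yields

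$$\langle g(\Theta),\Delta\rangle\ge(1-\gamma)e^2-2\omega'e-\frac{\omega'^2}2\ge\frac{1-\gamma}2e^2-\frac{5\omega'^2}{2(1-\gamma)}.$$

Now apply (10). ∎

## 4 Exact recovery for Gaussian features

In this section $\sigma$ is the ReLU, the graph is fixed, and the features are i.i.d. $N(0,I_r)$. We make two non-degeneracy assumptions.

- **(N1)** Every node $i$ has some $j\ne i$ with $|A_{ij}|\ge1/d$. For the normalized adjacency matrix of a simple graph of maximum degree $d$, this says that no node is isolated.
- **(N2)** We have $h\le r$, and all $h$ singular values of $U^*$ are at least $\lambda>0$.

Write $z=z^{*(\infty)}$. A *neuron* is a pair $(i,k)$ consisting of a node and a coordinate. Define

$$p=\min_{(i,k),(j,m)}\Pr[z_{ik}>0,\ z_{jm}>0],\qquad \kappa=2+r+B+d+\frac1\lambda+\frac1p+\frac1{1-\gamma},$$

where the two neurons may coincide. The quantity $p$ accounts for neurons that are rarely active.

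**Theorem 2.** *There is an absolute constant $C$ such that the following holds in the setting of this section. Let $\Theta^*\in\mathcal K$, assume (N1) and (N2), and let*

$$L\ge\frac{C\log\kappa}{1-\gamma},\qquad 0<\eta\le\kappa^{-C}.$$

*Then from every $\Theta_0\in\mathcal K$, the iterates of (3) satisfy*

$$\mathbb E\|\Theta_T-\Theta^*\|^2\le(1-\eta\kappa^{-C})^T\|\Theta_0-\Theta^*\|^2+\kappa^C(\beta^2+\eta\nu^2),$$

*where $\nu^4=\mathbb E|y-x_v^{*(L)}|^4$.*

With noise-free labels, $\mathrm{poly}(\kappa)\log(1/\epsilon)$ labels recover all weights to accuracy $\epsilon$. With arbitrary labels, the error is $\mathrm{poly}(\kappa)\cdot\mathrm{OPT}+\epsilon$ after polynomially many steps. Lemma 1(c) holds for every distribution, so the learned network is also accurate on every other graph, of any size. Earlier recovery theorems for nonlinear GNNs treat one hidden layer [Zhang et al., 2020, Li et al., 2021, Awasthi et al., 2021].

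The proof of Theorem 1 compares $\delta^{(L-1)}$ with $\delta^{(L)}$ up to an additive error, which dominates near $\Theta^*$. Exact recovery needs a relative comparison, despite the kink of the ReLU. The following three lemmas provide it and are proved in Appendix C. We write $\lesssim$ for inequality up to a factor $\kappa^{O(1)}$ with an absolute exponent.

### 4.1 The distribution of the pre-activations

**Lemma 3.** *We have $\mathbb E|z_i|\le M$ for every node, and $\Pr[|z_{ik}|\le t]\le2t/\lambda$ for every neuron and every $t>0$. Moreover, with $\mu=\max_{i,k}\mathbb E|z_{ik}|$,*

$$p\ge\frac14\exp\Big(-\frac{200\,\mu^2}{\lambda^2(1-\gamma)^2}\Big).$$

Thus $p$ has a positive lower bound that does not depend on the graph. This bound is a constant when $\mu$, $\lambda$ and $\gamma$ are constants.

### 4.2 Establishing relative error bounds

**Lemma 4.** *For every $\Theta\in\mathcal K$, $\ \|\Delta\|\lesssim\|\delta^{(\infty)}\|_2$.*

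**Lemma 5.** *Let $\bar\gamma=(1+\gamma)/2$. For every $\Theta\in\mathcal K$ and every $\ell$, $\ \|\delta^{(\ell)}-\delta^{(\infty)}\|_2\lesssim\bar\gamma^{\ell/16}\|\Delta\|$.*

### 4.3 Putting everything together

*Proof of Theorem 2.* By Lemmas 4 and 5, if $C$ is large enough then

$$\|\delta^{(\ell)}-\delta^{(\infty)}\|_2\le\frac{1-\gamma}8\|\delta^{(\infty)}\|_2\qquad\text{for }\ell\in\{L-1,L\}.$$

Hence $\|\delta^{(L)}\|_2\ge\frac78\|\delta^{(\infty)}\|_2$ and $\|\delta^{(L-1)}\|_2\le(1+\frac{1-\gamma}2)\|\delta^{(L)}\|_2$. Lemmas 2 and 4 then give, for some $c=\kappa^{-O(1)}\le1$,

$$\langle g(\Theta),\Delta\rangle\ge\frac{1-\gamma}2\|\delta^{(L)}\|_2^2-\beta\Phi\|\Delta\|\ge2c\|\Delta\|^2-\beta\Phi\|\Delta\|\ge c\|\Delta\|^2-\frac{\beta^2\Phi^2}{4c}.$$

By Lemma 1,

$$\mathbb E\big[\|g_t\|^2\mid\Theta_t\big]\le\Phi^2\big(\|\delta^{(L)}\|_4+\nu\big)^2\lesssim\|\Delta_t\|^2+\nu^2 .$$

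Substituting both bounds into (9) gives, for some $K=\kappa^{O(1)}$,

$$\mathbb E\|\Delta_{t+1}\|^2\le(1-2\eta c+\eta^2K)\,\mathbb E\|\Delta_t\|^2+\eta K(\beta^2+\eta\nu^2).$$

For $\eta\le c/K$ the first factor is at most $1-\eta c$. Iterating proves the theorem. ∎

## 5 Lower bounds

We use the assumption of Daniely and Vardi [2021] that local pseudorandom generators with polynomial stretch exist.

**Assumption 1.** For every constant $c>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $s\in\{0,1\}^m$ and $m^c$ independent uniform ordered $k$-tuples $S$ of distinct indices in $[m]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(s_S)$ from uniform bits with advantage greater than $1/3$.

Call a learner *efficient* if it runs in time polynomial in $h$ and $n$ and returns a predictor that can be evaluated in such time. The predictor need not be a GNN. Real numbers are read to any requested polynomial precision.

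**Theorem 3.** *Suppose Assumption 1 holds. Fix $\gamma\in(0,1)$ and $B=1$. Let $L$ be a constant at least $5$, or $\lceil c\log h\rceil$ for a constant $c>0$. Consider ReLU networks with $r\le h$ on a known graph, with i.i.d. standard Gaussian features and noise-free labels. In each case below, no efficient learner achieves mean squared error $\epsilon$ with probability $3/4$ on all instances.*

*(a) The labels are $x_v^{*(L)}$, as in Theorem 1, and $\epsilon=\gamma^{2L}h^{-40}$.*

*(b) The labels are $\sum_i x_i^{*(L)}$, the graph is undirected and unweighted, and $\epsilon=h^{-40}$.*

*(c) The labels are one fixed coordinate of $x_v^{*(L)}$, and $\epsilon=h^{-40}$.*

*(d) The labels are $x_v^{*(L)}$, each round has its own parameters in $\mathcal K$, and $\epsilon=h^{-40}$.*

*Parts (b) and (c) also hold for $L=\infty$.*

For these values of $L$, Theorem 1 reaches error $O(M^2\gamma^{2L})$ in polynomial time. By part (a), the best accuracy available to efficient algorithms is therefore $\gamma^{2L}$, up to a fixed polynomial in $h$.

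When $L=\lceil c\log h\rceil$ with $c$ large, Theorem 1 reaches error $h^{-40}$. Parts (b), (c) and (d) each change one of its hypotheses and make that accuracy unattainable. Part (b) contrasts with Corollary 1(b): dropping each node from the sum with probability $1/n$ already restores learnability.

The proof, in Appendix D, encodes the generator by a feed-forward network, following Daniely and Vardi [2021] and Chen et al. [2022]. In (a) and (b) the label contains every coordinate, so the units that depend on the seed must be concealed. In (a) they fire once and are then switched off, leaving a trace that decays like $\gamma^L$. In (b) they occupy the same coordinate at different nodes, and the sum does not reveal which one fired.

## 6 Conclusions

Contractive multi-round ReLU GNNs with shared weights can be learned from node labels by a gradient method, with no over-parameterization and no distributional assumption beyond moments. Under Assumption 1, the accuracy reached is optimal up to polynomial factors.

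Three questions remain. We do not know whether full backpropagation also converges globally in the setting of Theorem 2. The hard instances for the sum readout violate (N2), so that readout may be tractable for non-degenerate networks. Finally, it is open whether the agnostic factor in Theorem 2 can be made independent of the dimension.

## A Related Work

**Training deep and recurrent networks.** Xu et al. [2021] and Patel et al. [2025] prove convergence for deep linear GNNs. For nonlinear recurrent and implicit networks, Allen-Zhu et al. [2019] and Gao et al. [2022] show that the training loss converges when the width grows with the number of examples. Gradient descent on the squared loss can fail for a single ReLU under general distributions [Yehudai and Shamir, 2020], which motivates the matching loss.

**Training on the model's own states.** Fixed-point GNNs were developed further by Dai et al. [2018] and Gu et al. [2020]. The algorithm of Dai et al. also differentiates through one round. Ross et al. [2011] train message-passing predictors on their own messages.

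Using a model's own states as regressors, with a passivity condition to control the resulting error, is classical in linear system identification [Landau, 1976, Ljung, 1977]. A related condition appears in Hardt et al. [2018]. Lemma 2 combines this idea with the GLMtron inequality, and averages over nodes where those works average over time.

**Hardness.** Kiani et al. [2024] give statistical query lower bounds for shallow GNNs. Theorem 3 concerns all efficient algorithms and contractive networks, and it determines how the attainable error depends on the number of rounds.

## B Proofs from Section 3

*Proof of Lemma 1.* (a) Jensen's inequality and the bound on row sums give $|(AF)_i|^q\le\sum_j|A_{ij}||F_j|^q$. Average over $i$, use the bound on column sums, and take expectations. In particular $\|A\|_{\rm op}\le1$, so (1) is a contraction and has a unique fixed point.

(b) We have $\|x^{(1)}\|_4\le|\sigma(0)|+BR=(1-\gamma)M$. For $\ell\ge1$, part (a) gives

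$$\|x^{(\ell+1)}-x^{(\ell)}\|_4\le\|WA(x^{(\ell)}-x^{(\ell-1)})\|_4\le\gamma\|x^{(\ell)}-x^{(\ell-1)}\|_4 .$$

The remaining bounds follow by summing the geometric series and using (a).

(c) Since $\sigma$ is $1$-Lipschitz, (6) gives $\|\delta^{(\ell)}\|_4\le\|\zeta^{(\ell)}\|_4\le\Phi\|\Delta\|+\gamma\|\delta^{(\ell-1)}\|_4$. Induct from $\delta^{(0)}=0$, and pass to the limit for $\ell=\infty$. ∎

*Proof of Corollary 1.* (a) For each $\Theta$, the law of $(\phi_i^{(L)},x_i^{(L)},x_i^{*(L)})$ does not depend on $i$. So the iterates and their errors have the same law as with a uniform node.

(b) Let $y$ be the observed sum. Draw $v$ uniformly and use the label

$$\tilde y=\frac{\mathbb 1[v\in S]-\theta}{\theta(1-\theta)}\,y .$$

By independence, $\mathbb E[\tilde y\mid A,X,v]=x_v^{*(L)}$. By Jensen's inequality and Lemma 1(b), $\mathbb E|y|^4\le n^4M^4$, which gives the bound on $Y$. ∎

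## C Proofs from Section 4

Note that $R,M,\Phi,D\lesssim1$. Let $\mathcal W=A\otimes W^*$, so that $\|\mathcal W\|_{\rm op}\le\gamma$, and let $\xi_i=U^*x_i+b^*$. The vector $z\in\mathbb R^{nh}$ is the unique solution of

$$z-\mathcal W\sigma(z)=\xi,\tag{11}$$

and it is a $\frac1{1-\gamma}$-Lipschitz function of $\xi$. We write $e_{ik}$ for the coordinate vector of neuron $(i,k)$.

Let $V$ be the pseudo-inverse of $U^*$. By (N2), $U^*V=I$ and $\|V\|_{\rm op}\le1/\lambda$. A displacement $\tau$ of $\xi$ is therefore produced by the displacement $(V\tau_i)_i$ of $X$, which has norm at most $|\tau|/\lambda$.

For any set $\mathcal B$ and any fixed displacement $\tau$ of $X$, Cauchy–Schwarz applied to the Gaussian density ratio gives

$$\Pr[X+\tau\in\mathcal B]^2\le\exp(|\tau|^2)\,\Pr[X\in\mathcal B].\tag{12}$$

### C.1 Proof of Lemma 3

The bound on row sums gives $\max_i\mathbb E|z_i|\le BR+\gamma\max_i\mathbb E|z_i|$. The maximum is finite, so it is at most $M$.

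Next, add $ue_{ik}$ to $\xi$, with $u>0$, and let $w$ be the resulting change in $z$. By (11), $|w-ue_{ik}|\le|w|$. Squaring gives $w_{ik}\ge u/2$. Hence the set $\{|z_{ik}|\le t\}$ meets each line in the corresponding direction of $X$ in length at most $4t/\lambda$. Its probability is at most $4t/(\lambda\sqrt{2\pi})\le2t/\lambda$.

For the last claim, fix two neurons. Let $e$ be the indicator vector of the set they form, and put

$$Z=|z_{ik}|+|z_{jm}|,\qquad t=\frac{5\mu}{1-\gamma},\qquad \tau=t(I-\mathcal W)e .$$

For every real $a$ we have $0\le t-\sigma(a+t)+\sigma(a)\le|a|$. So $z+te$ solves (11) for a right side within distance $\gamma Z$ of $\xi+\tau$. The true solution for $\xi+\tau$ is then within $\gamma Z/(1-\gamma)$ of $z+te$. Its two chosen entries are at least $t-Z/(1-\gamma)$, which is positive with probability at least $1/2$ by Markov's inequality. Since $|\tau|^2\le8t^2$, inequality (12) gives $p\ge\frac14\exp(-8t^2/\lambda^2)$. ∎

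### C.2 Proof of Lemma 4

Assume $\Delta\ne0$. Let $k$ index a row of $\Delta$ of largest norm, and split this row into blocks $(w,u,c)$ matching $[W,U,b]$. Fix a node $i$ and define

$$f(X)=\langle w,a_i^{*(\infty)}\rangle+\langle u,x_i\rangle+c,\qquad \mathcal B_\vartheta=\{X:\ z_{ik}>0,\ |f|>\vartheta\}.$$

**Claim.** *If $\vartheta>0$ and $\Pr[\mathcal B_\vartheta]<p^2/12$, then $\|\Delta\|\lesssim\vartheta$.*

Consider a displacement $\tau$ of $X$ with $|\tau|\le1$. Suppose that, on an event of probability at least $p$, neuron $(i,k)$ is positive at both $X$ and $X+\tau$, and $f(X+\tau)-f(X)$ equals a constant. By (12), each of $X$ and $X+\tau$ lies in $\mathcal B_\vartheta$ with probability less than $p/2$. At some point of the event neither does, so the constant has absolute value at most $2\vartheta$. We apply this observation to two kinds of displacement.

First, move $x_i$ by a unit vector in $\ker U^*$. This leaves $z$ unchanged. It follows that the projection of $u$ onto $\ker U^*$ has norm at most $2\vartheta$.

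Second, fix a neuron $(j,m)$ and move $\xi$ by $\frac\lambda2(I-\mathcal W)e_{jm}$. The corresponding displacement of $X$ has norm at most $1$. On the event $\{z_{ik}>0,\ z_{jm}>0\}$, the new solution of (11) is exactly $z+\frac\lambda2e_{jm}$. On this event $f$ changes by

$$\frac\lambda2\big(\mathbb 1[i=j]\,u'_m+A_{ij}w'_m\big),\qquad\text{where }u'=V^\top u,\quad w'=w-W^{*\top}u'.$$

Choosing $j$ as in (N1) gives $|w'_m|\le4d\vartheta/\lambda$ for every $m$. Choosing $j=i$ then gives $|u'_m|\lesssim\vartheta$. The vector $u$ is the sum of $U^{*\top}u'$ and its projection onto $\ker U^*$. Hence $|u|\lesssim\vartheta$ and $|w|\lesssim\vartheta$.

It remains to bound $c$. By Lemma 3 and Markov's inequality, $|a_i^{*(\infty)}|+|x_i|\le2\Phi/p$ with probability at least $1-p/2$. Some point satisfies this bound, has $z_{ik}>0$, and lies outside $\mathcal B_\vartheta$. Evaluating $f$ there gives $|c|\lesssim\vartheta$. Row $k$ has norm at least $\|\Delta\|/\sqrt h$, so the claim follows.

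By the claim, $\Pr[\mathcal B_\vartheta]\ge p^2/12$ for some $\vartheta\gtrsim\|\Delta\|$. Let $t=\lambda p^2/48$. By Lemma 3, the event $\{z_{ik}>t,\ |f|>\vartheta\}$ has probability at least $p^2/24$. On this event,

$$|\sigma(z_{ik}+f)-\sigma(z_{ik})|\ge\min(\vartheta,t)\gtrsim\|\Delta\|,$$

where we used $\|\Delta\|\le2D$. Now $z_{ik}+f$ is coordinate $k$ of $\Theta\phi_i^{*(\infty)}$, and the bound holds for every $i$. Therefore

$$\|\Delta\|\lesssim\big\|\sigma(\Theta\phi^{*(\infty)})-x^{*(\infty)}\big\|_2\le\big\|\sigma(\Theta\phi^{*(\infty)})-\sigma(\Theta\phi^{(\infty)})\big\|_2+\|\delta^{(\infty)}\|_2\le2\|\delta^{(\infty)}\|_2 .$$

This proves the lemma. ∎

### C.3 Proof of Lemma 5

Let $\rho=\|\Delta\|$ and $\varepsilon_\ell=\|\delta^{(\ell)}-\delta^{(\infty)}\|_2$. Fix $\ell\ge1$, and write $\zeta=\zeta^{(\infty)}$ and $\chi=z^{*(\ell)}-z$. Lemma 1 gives $\|\chi\|_4\le M\gamma^\ell$ and $\|\zeta\|_4\lesssim\rho$. We have

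$$\delta^{(\ell)}-\delta^{(\infty)}=\big[\sigma(z+\chi+\zeta^{(\ell)})-\sigma(z+\chi+\zeta)\big]+\Gamma,$$

where

$$\Gamma=\sigma(z+\chi+\zeta)-\sigma(z+\chi)-\sigma(z+\zeta)+\sigma(z).$$

By the second identity in (6), the bracket has norm at most

$$\|\zeta^{(\ell)}-\zeta\|_2\le\rho M\gamma^{\ell-1}+\gamma\varepsilon_{\ell-1}.$$

Each entry of $\Gamma$ satisfies $|\Gamma_{ik}|\le2\min(|\chi_{ik}|,|\zeta_{ik}|)$. It vanishes if $|z_{ik}|>|\chi_{ik}|+|\zeta_{ik}|$, because all four arguments then have the same sign. Put $t=\bar\gamma^{\ell/4}$ and consider two cases.

- If $\rho\ge t^2$, then $\|\Gamma\|_2\le2Mt^4\le2Mt^2\rho$.
- If $\rho<t^2$, then $\mathbb E(|\chi_v|+|\zeta_v|)\lesssim t^2$. The event $\Gamma_v\ne0$ requires $|z_{vk}|\le t$ for some $k$, or $|\chi_v|+|\zeta_v|>t$. By Lemma 3 and Markov's inequality, it has probability $\lesssim t$. Hölder's inequality gives $\|\Gamma\|_2\le2\|\zeta\|_4\Pr[\Gamma_v\ne0]^{1/4}\lesssim\rho\,t^{1/4}$.

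Let $\theta=\bar\gamma^{1/16}$. In both cases

$$\varepsilon_\ell\le\gamma\varepsilon_{\ell-1}+\kappa^{O(1)}\rho\,\theta^\ell .$$

We also have $\varepsilon_0\lesssim\rho$ and $\theta-\gamma\ge(1-\gamma)/2$. Summing the geometric series gives $\varepsilon_\ell\lesssim\rho\,\theta^\ell$. ∎

## D Proofs from Section 5

Suppose a learner as in Theorem 3 runs in time $(h+n)^{c_0}$. Take $k$ and $P$ from Assumption 1 with stretch exponent $c_0+2$. Constants in $O(\cdot)$ may depend on $k$.

Let $N=\lfloor m/k\rfloor$, and view the first $kN$ seed bits as $k$ blocks $(s_{l,a})_{a\in[N]}$, $l\in[k]$. We keep only the challenge tuples whose $l$-th index lies in block $l$ for every $l$. These are independent uniform elements $S$ of $[N]^k$. With probability $1-o(1)$ there are at least $N^{c_0+1}+3$ of them.

### D.1 Encoding the generator

Take $r=k$. Split $\mathbb R$ into $N$ intervals of equal Gaussian mass. For $x\in\mathbb R^k$, let $S(x)\in[N]^k$ list the intervals containing its coordinates.

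Split interval $a$ into five pieces of equal mass. Let $t_a$ be the continuous trapezoid that equals $1$ on the third piece, is linear on the second and fourth, and vanishes elsewhere. Each piece has length at least $1/(2N)$. So $t_a$ is a linear combination of four ReLUs with coefficients $O(N)$.

For $\pi\in\{0,1\}^k$ define

$$F_\pi(x)=\sum_{l=1}^k\ \sum_{a:\,s_{l,a}=\pi_l}t_a(x_l)-(k-1).$$

Then $F_\pi\le1$ always, and $F_\pi(x)\le0$ unless $\pi=s_{S(x)}$. Consequently

$$f_s(x):=\sum_{\pi\in P^{-1}(1)}\sigma(F_\pi(x))=\omega(x)\,P(s_{S(x)}),\qquad \omega(x)=\sigma\Big(\sum_{l,a}t_a(x_l)-k+1\Big).\tag{13}$$

The function $\omega$ does not depend on the seed. Given $S(x)$, a Gaussian $x$ has $\omega(x)=1$ with probability $5^{-k}$.

### D.2 The networks

We call the $h$ coordinates *channels* and assign each to a layer. We first ignore the norm bounds. In every construction, layer 1 contains a constant channel equal to $1$ and the ReLUs that form the functions $t_a(x_l)$. Parts (a), (c) and (d) use one node with $A=(1)$.

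**Part (c).** Layer 2 has a channel $\sigma(F_\pi)$ for each $\pi\in P^{-1}(1)$. Layer 3 has one channel equal to their sum. This is the observed coordinate, and it equals $f_s(x)$ from round 3 on.

**Part (d).** Let the last three rounds compute these three layers, one each, and set all other weights to zero. The label is $f_s(x)$ in one channel and zero in the others.

**Part (a).** Layer 2 has a channel $u$ that copies the constant channel. It equals $0$ after round 1 and $1$ from round 2 on. Layer 3 has the channels $\sigma(F_\pi-u)$ for $\pi\in P^{-1}(1)$. They are zero after round 1, equal to $\sigma(F_\pi(x))$ after round 2, and zero from round 3 on.

Layer 4 has one channel. It adds the channels of layer 3 to $\gamma'=\gamma(1-1/L)$ times its own previous value. After round $L$ it equals $\gamma'^{\,L-3}f_s(x)$, and $\gamma'^{\,L-3}\ge\gamma^L/3$. No other channel depends on $s$ at that time.

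**Part (b).** Write $P^{-1}(1)=\{\pi^1,\dots,\pi^q\}$, where $q\ge1$. The graph has a hub $o$ adjacent to a leaf $o'$ and to nodes $u_1,\dots,u_q$. Each $u_j$ is also adjacent to a node $v_j$. Attach $j$ triangles to $u_j$ and $q+1$ triangles to $v_j$, using two new nodes for each triangle.

Then $o'$ is the only node of degree $1$, and $u_j$ has degree $2j+2$. The nodes $v_j$ are the only ones of maximum degree $d=2q+3$. Multiplying $W$ by $d$ lets us work with plain sums over neighbors. Each node obtains its degree by summing the constant channel.

If $0\le t\le d$ and $e$ is an integer, then

$$\sigma(t+de)-\sigma(de)=t\cdot\mathbb 1[e\ge0].$$

So for an incoming sum $t\in[0,d]$ and any integer $d'$, the quantity $t\cdot\mathbb 1[\deg=d']$ is a linear combination of four channels. For each pair $(l,a)$ we use this to route the value $t_a(x_{o,l})$.

- Layer 2 sums $t_a(x_{i,l})$ over the neighbors $i$ and keeps the result only at degree $1$. This gives $t_a(x_{o,l})$ at $o'$ and zero elsewhere.
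- Layer 3 sums over neighbors again. This gives the same value at $o$ and zero elsewhere.
- Layer 4, for each $j$, sums over neighbors and keeps the result only at degree $2j+2$. This gives a quantity $T_{j,l,a}$ equal to $t_a(x_{o,l})$ at $u_j$ and zero elsewhere.

None of these channels depends on $s$. Layer 5 has one channel, whose value at a node $i$ is

$$\sigma\Big(\sum_{i'\sim i}\ \sum_{j,l}\ \sum_{a:\,s_{l,a}=\pi^j_l}T_{j,l,a}(i')-(k-1)-kq\,(d-\deg i)\Big).$$

At $v_j$ this is $\sigma(F_{\pi^j}(x_o))$. At every other node it is zero, since the sums contribute at most $kq$. Its sum over all nodes is therefore $f_s(x_o)$ from round 5 on.

**Rescaling.** Each network has $N\le h=O(N)$, $n=O(1)$, at most five layers, and parameters of size $O(N)$. Apart from the self-weight $\gamma'$ in (a), every connection goes to a strictly higher layer.

Multiply the channels of layer $j$ by $N^{-3j}$. Since ReLU is positively homogeneous, this is achieved by scaling every parameter other than $\gamma'$ by a factor of at most $N^{-3}$. These parameters then have total Frobenius norm $O(1/N)$. In (a) we have $L=O(\log N)$, so $\gamma'+O(1/N)\le\gamma$. Thus all parameters lie in $\mathcal K$ for large $N$.

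In each case one coordinate of the label is a known multiple $\varrho f_s(x)$, where $x$ is the feature vector of a known node. The other coordinates can be computed without $s$. The multiple satisfies $\epsilon/\varrho^2\le9N^{30}h^{-40}\le1/N$.

### D.3 The reduction

*Proof of Theorem 3.* Given a kept tuple $S$ and its challenge bit, sample a Gaussian $x$ conditioned on $S(x)=S$, and sample all other features independently. The resulting features are i.i.d. standard Gaussian. Form the label using (13), with the challenge bit in place of $P(s_S)$. Run the learner on these examples, stopping it at its time bound, which is at most $N^{c_0+1}$ for large $N$.

Next take three unused tuples. For each, sample the features in the same way, conditioned also on $\omega(x)=1$. Evaluate the predictor within its time bound, divide the relevant coordinate by $\varrho$, and round to $\{0,1\}$. Accept if all three results equal the challenge bits.

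If the bits are pseudorandom, the examples are distributed as the learner requires. With probability at least $3/4$, the rescaled predictor then has mean squared error at most $1/N$. In that case each test fails with probability at most $4\cdot5^k/N$. We accept with probability at least $3/4-o(1)$.

If the bits are uniform, the three test bits are independent of the predictions, and we accept with probability at most $1/8$. The advantage exceeds $1/3$ for large $N$, contradicting Assumption 1. ∎
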